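# A Short Proof of Error Forgetting for Bregman Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short proof of the error-forgetting theorem of Yin and Osher. The theorem concerns Bregman iteration for minimizing a convex piecewise linear function $J(x)$ subject to $Ax=b$, when subproblem $k$ is solved with an error $w^k$. On the optimal face, and under a subgradient condition on $w^k$, iterate $k+1$ lies within $\|w^{k+1}-w^k\|$ of the solution set. (If subproblem $k+1$ has several minimizers, $w^{k+1}$ is measured from a specified one, as in the original proof.) We obtain the theorem by one substitution into the optimality condition of the subproblem. The same substitution with zero error gives the theorem on two exact steps, which originally had a separate proof. A supplement shows that the optimal-face assumption can be dropped for large $k$ when the errors are uniformly small.

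**Keywords** Bregman iteration · augmented Lagrangian method · error forgetting · polyhedral function · $\ell_1$ minimization

## 1 Introduction

This note concerns the effect of subproblem errors on Bregman iteration for the convex problem

$$\min_{x\in\mathbb R^n}\{J(x):Ax=b\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The leading example is $J(x)=\mu\|x\|_1$ with $\mu>0$. The subproblems have the objective

$$F(x;d):=J(x)+\tfrac12\|Ax-d\|^2.\tag{2}$$

The inexact iteration starts from $\bar b^1=b$ and sets

$$\bar x^k=\hat x^k+w^k,\qquad \hat x^k\in\arg\min_x F(x;\bar b^k),\tag{3a}$$

$$\bar b^{k+1}=b+\bar b^k-A\bar x^k.\tag{3b}$$

Every error $w^k$ is fed back through (3b), so one might expect the errors to build up. Yin and Osher [1] showed that, for piecewise linear $J$ and under the hypotheses recalled in Theorem 1, $\bar x^{k+1}$ differs from a solution of (1) by exactly $w^{k+1}-w^k$. They named this property *error forgetting*.

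Our proof rests on writing (3b) as

$$\bar b^{k+1}-A(x-w^k)=\bar b^k-A\hat x^k\qquad\text{whenever }Ax=b.\tag{4}$$

In words, the residual of $x-w^k$ in subproblem $k+1$ equals the residual of $\hat x^k$ in subproblem $k$. The subgradient that certified optimality at step $k$ can therefore be used again at step $k+1$, provided it is still a subgradient at $x-w^k$.

### 1.1 Background of Error Forgetting

Bregman iteration comes from work on image restoration [2]. Its use in $\ell_1$ minimization and its equivalence to the augmented Lagrangian method are treated in [3].

The only proof of error forgetting that we know is the one in [1], which has three stages.

1. A lemma shows that a feasible iterate with a subgradient in the range of $A^\top$ is optimal.
2. A subproblem is rewritten in terms of a Bregman distance and shown to have optimal value zero. Together with the first stage, this shows that two exact steps produce a solution $\breve x$.
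3. An auxiliary problem with the translated function $J(\cdot-w^k)$ is solved, and a change of variables carries its solution back to subproblem $k+1$.

The proof below needs no range lemma, Bregman reformulation, auxiliary problem or change of variables. It applies (4) twice.

The candidate minimizer $\breve x-w^k$ is taken from [1], as is the observation that an error shifts the next data vector by $-Aw^k$. The zero-error case of our Lemma 1 is the known link between source and range conditions; see Burger and Osher [4, Proposition 1]. The midpoint argument for Fact 2 is standard; see [5, Lemma 1] for the lasso.

Subsection 2.5 adapts the classical reasoning behind finite termination of multiplier and proximal point methods [6–8]. The robustness of the proximal point method to errors at sharp minima is also known [9], and we claim no novelty for that mechanism.

### 1.2 Organization

Subsection 2.1 fixes notation, and Subsection 2.2 gives an example. Subsection 2.3 states the theorem and two elementary facts, and Subsection 2.4 proves the theorem. Subsection 2.5 is a supplement on which that proof does not depend. Section 3 concludes.

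## 2 Main Results

### 2.1 Notation

Throughout, $J$ is a proper convex function, $\|\cdot\|$ is the Euclidean norm, and the solution set $X^*$ of (1) is nonempty. Besides the sequences in (3), we use the following.

- The residual $y^k:=\bar b^k-A\hat x^k$ and the vector $p^k:=A^\top y^k$. Neither depends on $w^k$.
- The vector $\hat b^{k+1}:=b+y^k$, which is the value that $\bar b^{k+1}$ takes when $w^k=0$.
- An arbitrary minimizer $\breve x$ of $F(\cdot;\hat b^{k+1})$. It is the outcome of performing steps $k$ and $k+1$ exactly.

If a subproblem has several minimizers, its error depends on which one is used in (3a). The proof in [1] takes $\hat x^{k+1}$ to be the minimizer that it constructs. We state this choice explicitly. It is automatic when the minimizer is unique, and Remark 2 shows that it cannot be omitted in general.

### 2.2 A Motivating Example

Take $m=n=1$, $J(x)=|x|$, $A=1$ and $b>1$, and suppose that $|w^k|<b$ for all $k$. For $d>1$, the minimizer of $F(\cdot;d)$ is $d-1$, with residual $1$. By induction,

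$$y^k=1,\qquad \bar b^{k+1}=b+1-w^k,\qquad \hat x^{k+1}=b-w^k,\qquad \bar x^{k+1}=b+w^{k+1}-w^k.$$

Only the residual could carry the older errors forward, and it never changes. Identity (4) expresses the same effect in general.

### 2.3 Related Existing Results

We use two elementary facts about (2).

**Fact 1** *A point $x$ minimizes $F(\cdot;d)$ if and only if $A^\top(d-Ax)\in\partial J(x)$. In particular, $p^k\in\partial J(\hat x^k)$.*

This is the condition $0\in\partial F(x;d)$, written out by the sum rule [10, Theorem 23.8].

**Fact 2** *All minimizers of $F(\cdot;d)$ have the same values of $Ax$ and of $J(x)$.*

Indeed, $\|\cdot\|^2$ is strictly convex, so two minimizers with different values of $Ax$ would have a midpoint with a smaller value of $F$. Equal values of $Ax$ and of $F$ then force equal values of $J$.

The assumptions of [1] include the following two, which are all that we need.

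**Assumption 1** *Each subproblem under consideration has a minimizer.*

**Assumption 2** *There are $x^*\in X^*$ and $K$ such that, for all $k\ge K$, either*

*(i) $J=\mu\|\cdot\|_1$ and $\operatorname{sign}(\hat x^k)=\operatorname{sign}(x^*)$, or*

*(ii) $J(x^*)-J(\hat x^k)-\langle p,x^*-\hat x^k\rangle=0$ for every $p\in\partial J(\hat x^k)$.*

In both cases,

$$\partial J(\hat x^k)\subseteq\partial J(x^*).\tag{5}$$

In case (i), the subdifferential depends only on the signs. In case (ii), the affine minorant $J(\hat x^k)+\langle p,\cdot-\hat x^k\rangle$ of $J$ also touches $J$ at $x^*$.

The next statement is the main theorem of [1], together with its corollary and the theorem that supplies its reference point.

**Theorem 1** ([1, Theorems 3 and 4, Corollary 1]) *Consider iteration (3) with a convex piecewise linear $J$, under Assumption 1.*

1. *(Error forgetting.) Suppose that $\breve x\in X^*$ and*
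$$A^\top(\hat b^{k+1}-A\breve x)\in\partial J(\breve x-w^k).\tag{6}$$
*Then $\breve x-w^k$ minimizes $F(\cdot;\bar b^{k+1})$. With this minimizer as $\hat x^{k+1}$,*
$$\bar x^{k+1}-\breve x=w^{k+1}-w^k,\tag{7}$$
*and consequently*
$$\operatorname{dist}(\bar x^{k+1},X^*)\le\|w^{k+1}-w^k\|.\tag{8}$$
2. *(Two exact steps.) Under Assumption 2, the hypothesis $\breve x\in X^*$ holds for every $k>K$.*

### 2.4 Error Forgetting

**Lemma 1** *Let $Ax=b$, and let the error $w^k$ be arbitrary. Then $x-w^k$ minimizes $F(\cdot;\bar b^{k+1})$ if and only if $p^k\in\partial J(x-w^k)$.*

*Proof* By (3),

$$\bar b^{k+1}-A(x-w^k)=(b-Ax)+\bar b^k-A(\bar x^k-w^k)=y^k.$$

Now apply Fact 1. □

*Proof of Theorem 1*

1. Since $A\breve x=b$, the left side of (6) is $p^k$. By Lemma 1, $\breve x-w^k$ minimizes $F(\cdot;\bar b^{k+1})$. Adding $w^{k+1}$ to $\hat x^{k+1}=\breve x-w^k$ gives (7), and (8) follows because $\breve x\in X^*$.

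2. Fact 1 and (5) give $p^k\in\partial J(x^*)$. By Lemma 1 with $w^k=0$, the point $x^*$ minimizes $F(\cdot;\hat b^{k+1})$, as does $\breve x$. By Fact 2, $A\breve x=b$ and $J(\breve x)=J(x^*)$. Thus $\breve x\in X^*$. □

*Remark 1* Lemma 1 is an equivalence. Hence, for $\breve x\in X^*$, condition (6) is also necessary for (7). The proof uses only the convexity of $J$. Piecewise linearity matters because it makes the hypotheses easy to meet, as Subsection 2.5 illustrates.

*Remark 2* If $\hat x^{k+1}$ may be any minimizer, then (8) can fail, even for arbitrarily small errors. Take $J=\|\cdot\|_1$, $A=[1\ \ 1]$, $b=2$ and $0<t<1/3$. Then $X^*$ is the segment from $(0,2)$ to $(2,0)$. An exact first step gives $\bar b^2=3$, and the minimizers of $F(\cdot;3)$ are the points of $X^*$.

Choose $\hat x^2=(1,1)$ and $w^2=(-3t,3t)$, so that $\bar b^3=\hat b^3=3$. Condition (6) holds at $k=2$ with $\breve x=(1,1)$. Now choose $\hat x^3=(2t,2-2t)$ and $w^3=(-t,5t)$, so that $\bar x^3=(t,2+3t)$. The points $\hat x^2,\bar x^2,\hat x^3,\bar x^3$ all have the signs of $x^*=(1,1)$, yet

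$$\operatorname{dist}(\bar x^3,X^*)=\sqrt{10}\,t>\sqrt8\,t=\|w^3-w^2\|.$$

So the choice of $\hat x^{k+1}$ made in [1] and in Theorem 1 is a necessary part of the statement.

### 2.5 Uniformly Small Errors

Assumption 2 is left as a hypothesis in [1]. Our proof used it only to obtain $p^k\in\partial J(x^*)$. We now show that this inclusion holds for large $k$ whenever the errors are small enough, even if they do not tend to zero. We do not claim that Assumption 2 itself follows.

**Theorem 2** *Let $J$ be convex and piecewise linear, let Assumption 1 hold, and fix $x^*\in X^*$. There are $\sigma>0$ and $K$ such that every run of (3) with $\|w^k\|\le\sigma$ for all $k$ satisfies*

$$p^k\in\partial J(x^*)\qquad\text{for all }k\ge K.$$

*For these runs and this $K$, Theorem 1 therefore holds without Assumption 2.*

*Proof* The set $Y:=\{y:A^\top y\in\partial J(x^*)\}$ is closed, and it is nonempty by linear programming duality. Put $y^0:=0$, $w^0:=0$ and $d_k:=\operatorname{dist}(y^k,Y)$. We must show that $d_k=0$ for $k\ge K$.

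Let $G(y)$ be the set of minimizers of $J(x)-\langle y,Ax\rangle$. Then $\hat x^k\in G(y^k)$ for $k\ge1$, and $y\in Y$ exactly when $x^*\in G(y)$. If $G(y)$ contains a feasible point, it contains $x^*$, whose objective value is no larger. Hence $b\notin AG(y)$ for $y\notin Y$.

Each nonempty $G(y)$ is the projection of a face of the polyhedral epigraph of $J$. So there are finitely many sets $AG(y)$, and all are closed [10, Theorems 19.1 and 19.3]. Consequently, there is $\delta>0$ such that

$$\|Ax-b\|\ge\delta\qquad\text{whenever }y\notin Y\text{ and }x\in G(y).\tag{9}$$

Fix $k\ge0$ and put $r:=A\hat x^{k+1}-b$. By (3), $y^{k+1}+r=y^k-Aw^k$. Let $y$ be the point of $Y$ nearest to $y^k$. Monotonicity of $\partial J$ gives

$$\langle y^{k+1}-y,r\rangle=\langle p^{k+1}-A^\top y,\ \hat x^{k+1}-x^*\rangle\ge0,$$

and therefore

$$d_{k+1}^2+\|r\|^2\le\|y^{k+1}-y+r\|^2\le(d_k+\|A\|\sigma)^2.$$

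By (9), either $d_{k+1}=0$ or $\|r\|\ge\delta$. Choose $\sigma>0$ with $2d_0\|A\|\sigma+\|A\|^2\sigma^2\le\delta^2/2$. Induction then gives $d_k\le d_0$ and

$$d_{k+1}^2\le\max\{0,\ d_k^2-\delta^2/2\}.$$

Any positive integer $K\ge2d_0^2/\delta^2$ has the required property. □

When (1) has a unique solution and the error lies along its face, there is also no minimizer to choose.

**Corollary 1** *In the setting of Theorem 2, suppose that $X^*=\{x^*\}$, $k\ge K$, and*

$$J(x^*+w^k)+J(x^*-w^k)=2J(x^*).\tag{10}$$

*Then $x^*-w^k$ is the only minimizer of $F(\cdot;\bar b^{k+1})$, and $\bar x^{k+1}-x^*=w^{k+1}-w^k$.*

*Proof* By (10), the two subgradient inequalities $J(x^*\pm w^k)\ge J(x^*)\pm\langle p^k,w^k\rangle$ are equalities. Hence $p^k\in\partial J(x^*-w^k)$, and Lemma 1 shows that $x^*-w^k$ is a minimizer.

Let $x$ be any minimizer. By Fact 2, convexity and (10), the midpoint $z$ of $x$ and $x^*+w^k$ satisfies $Az=b$ and $J(z)\le J(x^*)$. So $z=x^*$, that is, $x=x^*-w^k$. The identity now follows from (3a). □

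*Remark 3* For $J=\mu\|\cdot\|_1$, condition (10) says that $|w_i^k|\le|x_i^*|$ for every $i$. It holds for all sufficiently small errors that vanish outside the support of $x^*$.

## 3 Conclusions

The Bregman update preserves the residual in the sense of (4). This identity turns the subgradient hypothesis of Yin and Osher into the optimality condition for the next subproblem, which proves error forgetting. With zero error, and combined with a midpoint argument, it also proves their theorem on two exact steps. For piecewise linear $J$ and uniformly small errors, the one consequence of the optimal-face assumption that the proof uses holds automatically after finitely many steps. Error cancellation, a separate phenomenon discussed heuristically in [1], is not treated here.

## References

1. W. Yin and S. Osher. Error forgetting of Bregman iteration. *Journal of Scientific Computing*, 54:684–695, 2013.
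2. S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin. An iterative regularization method for total variation-based image restoration. *Multiscale Modeling and Simulation*, 4(2):460–489, 2005.
3. W. Yin, S. Osher, D. Goldfarb, and J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM Journal on Imaging Sciences*, 1(1):143–168, 2008.
4. M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20(5):1411–1421, 2004.
5. R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.
6. D. P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming*, 9(1):87–99, 1975.
7. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.
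8. M. C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 50:359–366, 1991.
9. A. Pătraşcu and P. Irofti. Complexity of inexact proximal point algorithm for minimizing convex functions with Holderian growth. arXiv:2108.04482, 2021.
10. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
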